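# The Super-Halley method up to the Kantorovich limit: the sharp order of dependence on the dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the semilocal convergence of the Super-Halley method for operators whose second derivative is bounded and Hölder continuous with exponent $p\in(0,1]$. Let $a$ be the Kantorovich parameter and $b$ the normalized Hölder constant, and let the domain contain the closed ball about the starting point whose radius is twice the bound on the first Newton step. In every real normed space of dimension $d$, we prove convergence whenever $a\le1/2$ and $b\le p/(1600(D+1))$, where $D=\min\{d,\log_2\frac1{1-2a}\}$. For fixed $p$ the order $1/D$ is optimal: if $D\ge100$, the method can break down with $b\le800/D$. In infinite dimensions, $d$ is replaced by the dimension of a subspace approximating the values of the second derivative. In Hilbert spaces, $a\le1/2$ and $b\le p/6400$ suffice. A priori error bounds are given, and the R-order is at least $2+p$ when $a<1/2$.

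## 1. Introduction

Integral equations, boundary value problems and their discretizations lead to equations
$$F(x)=0,\tag{1}$$
where $F$ maps an open convex subset $\Omega$ of a real Banach space $X$ into a real Banach space $Y$. A semilocal theorem guarantees the convergence of an iterative method from data at the starting point and bounds on the derivatives. For Newton's method, Kantorovich's theorem [8] requires $a\le1/2$, with $a$ as in (4) below. Beyond this limit a solution need not exist. It is natural to ask when a third order method is guaranteed to converge on the same range.

For the Super-Halley method, Gutiérrez and Hernández [7] and Ezquerro and Hernández [3] obtained convergence theorems by majorizing sequences. Recurrence relations, used for Halley's method by Candela and Marquina [1], were applied to it in [6] for Lipschitz continuous $F''$. Prashanth and Gupta [10] treated Hölder continuous $F''$ and proved convergence for
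$$a\le0.380778\ldots,\qquad b\le\frac{(1+p)(2+p)(2a^4-9a^3+32a^2-32a+8)}{8(1-a)}.$$
Prashanth, Gupta and Singh [11] considered general moduli of continuity. For perturbations of Newton's method, the robust Kantorovich theorem of Ferreira and Svaiter [4] requires the strict inequality $a<1/2$. The theory of Newton's method at singular solutions, as in Griewank [5], is local and needs a regularity condition at the solution.

We show that the admissible size of $b$ near and at $a=1/2$ is governed by a dimension. Theorem 1 contains the criterion of [10]. It also covers the closed range $a\le1/2$, with a positive bound on $b$ independent of $a$, in finite dimensional spaces, for compact second derivatives, and in Hilbert spaces. For these new cases $\Omega$ must contain the ball described in the abstract. Theorem 2 shows that, for fixed $p$, the order of our bound is optimal jointly in $a$ and the dimension. In particular, no criterion that involves only $a,b,p$ and holds in all Banach spaces can allow $b>0$ at $a=1/2$.

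The proof compares one Super-Halley step with two Newton steps. It is known that these coincide for quadratic operators (cf. [6, 7]). We find that the rescaled difference between the two iterations is amplified only through its own total variation, and we bound that variation by the trace of a matrix of rank at most $d$.

Section 2 contains the assumptions and three lemmas. Section 3 derives the recurrence relations, and Section 4 proves the two theorems. Examples are given in Section 5 and conclusions in Section 6.

## 2. Preliminary results

Write $\Gamma_n=F'(x_n)^{-1}$ and $L_F(x)=F'(x)^{-1}F''(x)F'(x)^{-1}F(x)$. The Super-Halley method is
$$y_n=x_n-\Gamma_nF(x_n),\qquad x_{n+1}=y_n+\tfrac12L_F(x_n)(I-L_F(x_n))^{-1}(y_n-x_n).\tag{2}$$
As in [10], we assume that $F$ is twice Fréchet differentiable, that $\Gamma_0$ exists, and that for all $x,y\in\Omega$
$$\|\Gamma_0\|\le\beta,\quad\|\Gamma_0F(x_0)\|\le\eta,\quad\|F''(x)\|\le M,\quad\|F''(x)-F''(y)\|\le K\|x-y\|^p,\tag{3}$$
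with positive constants and $p\in(0,1]$. Put
$$a=M\beta\eta,\qquad b=K\beta\eta^{1+p}.\tag{4}$$
We call $(d,\mu)$, with $0\le\mu\le1$, an *approximation pair* if some subspace $W\subset Y$ of finite dimension $d$ satisfies
$$\operatorname{dist}(F''(x)(u,v),W)\le\mu M\|u\|\|v\|\qquad(x\in\Omega,\ u,v\in X).\tag{5}$$
The pair $(0,1)$ always qualifies, and so does $(\dim X,0)$ in finite dimensions. If the values $F''(x)(u,v)$, for $x\in\Omega$ and $\|u\|,\|v\|\le1$, form a relatively compact set, then $(d,1/2)$ qualifies for some $d$.

For $0<a\le1/2$ define the increasing functions
$$c(a)=\frac a{2(1-a)},\qquad f(a)=\frac1{1-a(1+c(a))},$$
$$g(a,b)=\frac b{(1+p)(2+p)}+c(a)\min\Big\{2a,\frac b{1+p}\Big\}+\frac{a\,c(a)^2}2 .$$
When $f(a)^2g(a,b)\le1$, put $\beta_0=\beta$, $\eta_0=\eta$ and
$$a_n=M\beta_n\eta_n,\quad b_n=K\beta_n\eta_n^{1+p},\quad\beta_{n+1}=f(a_n)\beta_n,\quad\eta_{n+1}=f(a_n)g(a_n,b_n)\eta_n.$$
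Each step multiplies $a_n$ by $f^2g$ and $b_n$ by $f^2g(fg)^p$. By induction, $a_n\le a$, $b_n\le b$ and $\eta_{n+1}\le\eta_n/f(a)$. Since $f(a)>1$, the numbers
$$R_n=\sum_{k\ge n}(1+c(a_k))\eta_k$$
are finite.

**Lemma 1.** *Let $x\in\Omega$ with $F'(x)$ invertible, and put $v=-F'(x)^{-1}F(x)$, $y=x+v$. The step (2) from $x$ is defined if and only if $F'(x)+F''(x)v$ is invertible. It then leads to $y+w$, where*
$$(F'(x)+F''(x)v)w=-\tfrac12F''(x)(v,v).\tag{6}$$
*If $y\in\Omega$, the residual $r=F(y)+F'(y)w$ satisfies*
$$\|r\|\le\frac{K\|v\|^{2+p}}{(1+p)(2+p)}+\min\Big\{2M\|v\|,\frac{K\|v\|^{1+p}}{1+p}\Big\}\|w\|.\tag{7}$$

*Proof.* The identity $F'(x)(I-L_F(x))=F'(x)+F''(x)v$ gives the first assertion and (6). By (6),
$$r=\big[F(y)-F(x)-F'(x)v-\tfrac12F''(x)(v,v)\big]+\big[F'(y)-F'(x)-F''(x)v\big]w,$$
and Taylor's formula gives (7). ∎

The next two lemmas concern a bounded linear operator $A$ on $X$.

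**Lemma 2.** *Let $0<\gamma\le1$. Suppose that $W_0\subset X$ has dimension $d$ and $\operatorname{dist}((I-A)v,W_0)\le(1-\gamma)\|v\|$ for all $v$. Then some subspace $V$ of dimension $d$ satisfies*
$$\operatorname{dist}(v,V)\le\|Av\|/\gamma\qquad(v\in X).\tag{8}$$

*Proof.* Let $q:X\to X/W_0$ be the quotient map, and let $T_t=q-tq(I-A)$ for $0\le t\le1$. Every $y\in X/W_0$ has a representative $u$ with $\|u\|=\|y\|$, and then $\|y-T_tu\|\le(1-\gamma)\|y\|$. Iterating, we find a preimage of $y$ under $T_t$ of norm at most $\|y\|/\gamma$.

Thus every $T_t$ is surjective. The index of a semi-Fredholm operator is locally constant [9, Chapter IV, §5], so $V=\ker T_1=\ker qA$ has dimension $d$. Taking $y=qAv$ gives (8). ∎

**Lemma 3.** *Suppose that (8) holds with $\dim V=d$, and let $2^{k_0}\gamma\ge16$. For $k_0\le k<n$, let linear operators $E_k$ and vectors $v_k$ satisfy*
$$\|E_kv\|\le\min\{2\|v\|,2^k\|Av\|\}\quad(v\in X),\qquad\|v_k\|\le1,\qquad\|Av_k\|\le4\cdot2^{-k}.$$
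*Then $\sum_{k_0\le k<n}\|E_kv_k\|\le21d+1$.*

*Proof.* By (8) there are $w_j\in V$ with $\|v_j-w_j\|\le\frac142^{k_0-j}$. Choose functionals $\varphi_i$ of norm at most one with $\varphi_i(E_iv_i)=\|E_iv_i\|$, and form the matrix
$$m_{ij}=2^{(j-i)/2}\varphi_i(E_iw_j),\qquad k_0\le i,j<n.$$
Its rank is at most $d$. Moreover,
$$\|E_iw_j\|\le\min\{2,4\cdot2^{i-j}\}+\tfrac122^{k_0-j}\le\tfrac52\min\{1,2^{1+i-j}\}.$$
Hence $|m_{ij}|\le\frac52\sqrt2\,2^{-|j-i-1|/2}$, and every absolute row sum is at most $\frac52\sqrt2(3+2\sqrt2)<21$. The matrix therefore has at most $d$ nonzero eigenvalues, counted with multiplicity, each of modulus at most $21$. It follows that
$$\sum_i\|E_iv_i\|\le\sum_im_{ii}+\sum_i\tfrac122^{k_0-i}\le21d+1.\qquad∎$$

## 3. Recurrence relations

In this section $a\le1/2$ and $\overline B(x_0,2\eta)\subset\Omega$. The method is affine invariant, so we may replace $F$ by $x\mapsto\Gamma_0F(x_0+2\eta x)/(2\eta)$. Then $x_0=0$, the domain contains the closed unit ball, and
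$$F'(0)=I,\quad\|F(0)\|\le\tfrac12,\quad\|F''\|\le2a\le1,\quad\|F''(x)-F''(y)\|\le\kappa\|x-y\|^p,\tag{9}$$
where $\kappa=2^{1+p}b\le4b$. In particular, $\|I-F'(x)\|\le\|x\|$.

If $B$ is the mean of $F''$ on the segment from $x$ to $x+h$, then $F'(x+h)-F'(x)=Bh$ and
$$\|F(x)-F(x+h)+F'(x+h)h-\tfrac12B(h,h)\|\le\tfrac\kappa4\|h\|^{2+p}.\tag{10}$$
Indeed, the vector on the left equals $\int_0^1(t-\frac12)[F''(x+th)-F''(x)](h,h)\,dt$.

Put $\sigma_k=2^{-k}$, and let $z_k$ be the Newton iterates from $z_0=0$. Kantorovich's induction gives, in this order,
$$\|z_k\|\le1-\sigma_k,\quad\|F(z_k)\|\le\tfrac12\sigma_k^2,\quad\|F'(z_k)^{-1}\|\le\sigma_k^{-1},\quad\|z_{k+1}-z_k\|\le\tfrac12\sigma_k.$$
So $z_k$ converges to a zero $x^*$, and $\|z_k-x^*\|\le\sigma_k$. Define
$$A=F'(x^*),\qquad J_k=\sigma_k^{-1}F'(z_k),\qquad H_k=\frac{z_k-x^*}{\sigma_k},\qquad U_k=\frac{2(z_{k+1}-z_k)}{\sigma_k}=H_{k+1}-2H_k.$$
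The norms of $J_k^{-1}$, $H_k$ and $U_k$ are at most one.

Merge the points of (2) into one sequence, $\xi_{2n}=x_n$ and $\xi_{2n+1}=y_n$, and put
$$\theta_k=(\xi_k-z_k)/\sigma_k,\qquad\Delta_k=\theta_{k+1}-\theta_k.$$
Fix $\Theta$ with $4\kappa/p\le\Theta\le1/100$, and consider the statement

> $(P_n)$ The points $\xi_0,\dots,\xi_n$ are defined, and $\|J_{k-1}\theta_k\|\le\Theta$ for $1\le k\le n$.

Since $\theta_0=0$, this implies $\|\theta_k\|\le\Theta$ and $\|\xi_k\|\le1-0.99\sigma_k$ for $k\le n$. For such $k$, let $B_k$ and $\hat B_k$ be the means of $F''$ on $[z_k,\xi_k]$ and $[x^*,z_k]$. They are symmetric, have norm at most one, and satisfy
$$J_k=\sigma_k^{-1}A+\hat B_kH_k,\qquad\|B_k-\hat B_k\|\le1.01\kappa\sigma_k^p.\tag{11}$$
We shall use $\sum_{k\ge0}\sigma_k^p\le2/p$ and $\sum_{k\text{ odd}}\sigma_k^p=(2^p-2^{-p})^{-1}\le0.73/p$.

**Lemma 4.** *Under $(P_n)$, the point $\xi_{n+1}$ is defined, and*
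$$J_k\theta_{k+1}=\rho_k-B_k(\theta_k,U_k+\Delta_k)\quad(0\le k\le n),\qquad\text{where }\sum_{k\le n}\|\rho_k\|\le\frac{2\kappa}p.\tag{12}$$
*In particular,*
$$\|\theta_{k+1}\|\le(1+\|\Delta_k\|)\|\theta_k\|+\|\rho_k\|.\tag{13}$$
*Moreover, $(P_{n+1})$ holds if*
$$\|\rho_n\|+1.01\|\theta_n\|\le0.99\,\Theta.\tag{14}$$

*Proof.* For $k\le n$ we estimate $r_k=F(\xi_k)+F'(\xi_k)(\xi_{k+1}-\xi_k)$. If $k$ is even, then $F'(\xi_k)$ is invertible, $\xi_{k+1}$ is defined and $r_k=0$.

If $k$ is odd, apply Lemma 1 with $x=\xi_{k-1}$ and $y=\xi_k$. Here $\|x\|\le1-1.98\sigma_k$ and $\|v\|\le1.03\sigma_k$, so $\|I-F'(x)-F''(x)v\|\le1-0.95\sigma_k$. The step is therefore defined, and $\|w\|\le0.56\sigma_k$. Since $1.03^p\le1+p$, (7) gives $\|r_k\|\le1.15\kappa\sigma_k^{2+p}$.

Write $h_k=\xi_k-z_k$, and subtract Newton's equation at $z_k$ from the definition of $r_k$. This gives
$$F'(z_k)h_{k+1}=r_k+e_k-B_k\big(h_k,\ z_{k+1}-z_k+h_{k+1}-\tfrac12h_k\big),$$
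where $\|e_k\|\le\frac\kappa4\|h_k\|^{2+p}$ by (10). Multiplying by $2/\sigma_k^2$ gives the identity in (12), with
$$\sum_{k\le n}\|\rho_k\|\le(2.3\cdot0.73+\Theta^2)\kappa/p\le2\kappa/p.$$
This implies (13). It also implies $\|J_n\theta_{n+1}\|\le\|\rho_n\|+1.01\|\theta_n\|+0.01\|J_n\theta_{n+1}\|$, which proves the last assertion. ∎

By (13), the residuals are amplified by at most the exponential of $\sum\|\Delta_k\|$. We now bound this sum independently of the number of steps.

**Lemma 5.** *Assume $(P_n)$. If $A$ satisfies (8) with $\dim V=d$, and $2^{k_0}\gamma\ge16$, then*
$$\sum_{k_0\le k<n}\|\Delta_k\|\le(43d+3)\Theta.$$

*Proof.* Let $E_k=F'(z_k)^{-1}A=I-J_k^{-1}\hat B_kH_k$. These operators satisfy the hypothesis of Lemma 3. Taylor's formula at $x^*$ gives $\|A(z_k-x^*)\|\le\|F(z_k)\|+\sigma_k^2/2$, so $\|AH_k\|\le\sigma_k$. By (11) and $(P_n)$, $\|A\theta_k\|\le2\sigma_{k-1}\Theta=4\sigma_k\Theta$. With sums over $k_0\le k<n$, Lemma 3 yields
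$$\sum\|E_kH_k\|\le21d+1,\qquad\sum\|E_k\theta_k\|\le(21d+1)\Theta.$$

Newton's equation and (10) on $[x^*,z_k]$ give $\|J_kH_{k+1}-\hat B_k(H_k,H_k)\|\le\kappa\sigma_k^p/2$. Hence, by (11),
$$\|H_{k+1}-H_k\|\le\|E_kH_k\|+\kappa\sigma_k^p/2.$$
Next, (11) and (12) give
$$J_k\Delta_k=\rho_k-\sigma_k^{-1}A\theta_k-B_k(\theta_k,H_{k+1}-H_k+\Delta_k)+(B_k-\hat B_k)(H_k,\theta_k).$$
Therefore
$$0.99\|\Delta_k\|\le\|\rho_k\|+\|E_k\theta_k\|+\Theta\big(\|E_kH_k\|+2\kappa\sigma_k^p\big).$$
The right sides sum to at most $(42d+2.51)\Theta$, and the lemma follows. ∎

In a Hilbert space, $\|\Delta_k\|$ in (13) can be replaced by a quantity that telescopes.

**Lemma 6.** *Let $X$ be a Hilbert space, assume $(P_n)$, and put $\delta=1-\|x^*\|$. If $2\le k<n$ and $2^k\delta\le2^{-17}$, then, with $e=x^*/\|x^*\|$,*
$$\|\theta_{k+1}\|\le\exp(\langle e,\Delta_k\rangle)\|\theta_k\|+2.1\,\epsilon_k,\qquad\epsilon_k=\|\rho_k\|+\Theta\big(5\sqrt{2\delta/\sigma_k}+8\kappa\sigma_k^p\big).$$

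*Proof.* Omit the index $k$, and write $\theta'=\theta_{k+1}$ and $\nu=\sqrt{2\delta/\sigma}$. From $\|z_j\|\le1-\sigma_j$ we get $\langle e,H_j\rangle\le-1+\delta/\sigma_j$, so $\|H_j+e\|^2\le2\delta/\sigma_j$. Thus $\|H+e\|\le\nu$ and $\|U-e\|\le(2+\sqrt2)\nu$. By (11) and (12),
$$\|\sigma^{-1}A\theta'-B(e-\theta,\Delta)\|\le\|\rho\|+\Theta(5\nu+1.01\kappa\sigma^p).\tag{15}$$

Define a symmetric operator $Q$ by $\langle Qu,v\rangle=-\langle B(u,v),\theta'\rangle$, and put $\chi=\|\theta'\|^2-\langle Qe,\theta'\rangle$. Since $\|Q\|\le\|\theta'\|$, we have $\chi\ge0$, and expanding the squares gives
$$\|Qe-\theta'\|^2\le2\chi,\qquad\big\|Q\theta'-\|\theta'\|^2e\big\|^2\le2\|\theta'\|^2\chi.\tag{16}$$
Also,
$$\langle A\theta',\theta'\rangle=\delta\|\theta'\|^2+\int_0^{1-\delta}\big(\|\theta'\|^2+\langle F''(te)(e,\theta'),\theta'\rangle\big)\,dt.$$
The integrand is nonnegative. On the final subinterval of length $2\sigma$ it is at least $\chi-3.01\kappa\sigma^p\|\theta'\|^2$. Taking the inner product with $\theta'$ in (15), we obtain
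$$2\chi+\langle Q(e-\theta),\Delta\rangle\le\|\theta'\|\epsilon.$$

Put $\tau=\langle e,\Delta\rangle$, so that $|\tau|\le\|\Delta\|\le0.02$. As $e-\theta=e-\theta'+\Delta$, (16) gives
$$\langle Q(e-\theta),\Delta\rangle\ge\langle\theta',\Delta\rangle-\tau\|\theta'\|^2-1.01\sqrt{2\chi}\,\|\Delta\|-0.01\|\Delta\|^2.$$
Now use $1.01\sqrt{2\chi}\|\Delta\|\le2\chi+0.26\|\Delta\|^2$ and $2\langle\theta',\Delta\rangle=\|\theta'\|^2-\|\theta\|^2+\|\Delta\|^2$. The result is
$$(1-2\tau)\|\theta'\|^2+0.46\|\Delta\|^2\le\|\theta\|^2+2\|\theta'\|\epsilon.$$
Since $\exp(-2\tau)\le1-2\tau+4\tau^2$, the left side is at least $\exp(-2\tau)\|\theta'\|^2$. Solving the quadratic inequality gives $\|\theta'\|\le\exp(\tau)\|\theta\|+2\exp(2\tau)\epsilon$, and $2\exp(0.04)<2.1$. ∎

## 4. Convergence theorem

We state the results in the original variables. Put $\varepsilon=\sqrt{1-2a}$ and $t_\pm=(1\pm\varepsilon)/(M\beta)$.

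**Theorem 1.** *Assume (3) with $a\le1/2$, and one of the following conditions.*

**(A)** *$f(a)^2g(a,b)\le1$ and $\overline B(x_0,R_0)\subset\Omega$.*

**(B)** *$\overline B(x_0,2\eta)\subset\Omega$, and some approximation pair $(d,\mu)$ with $\gamma:=1-\mu(1-\varepsilon)>0$ satisfies*
$$b\,\Big(1600(d+1)+50\log_2\frac1\gamma\Big)\le p.$$

**(C)** *$\overline B(x_0,2\eta)\subset\Omega$, $X$ is a Hilbert space, and $b\le p/6400$.*

*Then the iteration (2) is well defined, stays in the ball named in the condition, and converges to a solution $x^*\in\overline B(x_0,t_-)$ of (1). There is no other solution in $B(x_0,t_+)\cap\Omega$. The errors satisfy*
$$\|x_n-x^*\|\le R_n\ \text{ under (A)},\qquad\|x_n-x^*\|\le2.02\,\eta\,4^{-n}\ \text{ under (B) or (C)}.$$
*If $a<1/2$, the Q-order, and hence the R-order, is at least $2+p$. In that case, under (B) or (C), every integer $n_0$ with $4^{n_0}\ge5/\varepsilon$ gives*
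$$\|x_n-x^*\|\le2\eta\varepsilon\,4^{-(2+p)^{n-n_0}}\qquad(n\ge n_0).\tag{17}$$

*Proof.* We begin with two classical observations. By Taylor's formula, the distance $t$ from $x_0$ to any zero in $\Omega$ satisfies $t\le\eta+M\beta t^2/2$. So a zero within distance $1/(M\beta)$ of $x_0$ lies in $\overline B(x_0,t_-)$. This applies to the limit of Newton's method in Section 3, since $2\eta\le1/(M\beta)$. Next, let $x^*\in\overline B(x_0,t_-)$ and $y^*\in B(x_0,t_+)$ be zeros in $\Omega$. The mean of $\Gamma_0F'$ on $[x^*,y^*]$ differs from $I$ by less than $M\beta(t_-+t_+)/2=1$. It is therefore invertible, and $y^*=x^*$.

*Case (A).* Suppose that $\|\Gamma_n\|\le\beta_n$, $\|\Gamma_nF(x_n)\|\le\eta_n$ and $\|x_n-x_0\|\le R_0-R_n$. Then $\|L_F(x_n)\|\le a_n$, the step is defined, and $\|x_{n+1}-y_n\|\le c(a_n)\eta_n$. Both new points lie within $R_0-R_{n+1}$ of $x_0$. Banach's lemma gives $\|\Gamma_{n+1}\|\le\beta_{n+1}$, and Lemma 1 gives
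$$\beta_n\|F(x_{n+1})\|\le\beta_n\big(\|r\|+\tfrac M2\|w\|^2\big)\le g(a_n,b_n)\eta_n.$$
This closes the induction. The iterates converge to a zero, with error at most $R_n$. Summing $\beta_n^{-1}-\beta_{n+1}^{-1}=M(1+c(a_n))\eta_n$ shows that $R_0\le1/(M\beta)$.

From now on we use the normalization (9), in which $2a\|x^*\|\le1-\varepsilon$.

*Case (B).* Since $A-I=\int_0^1F''(tx^*)x^*\,dt$, condition (5) gives
$$\operatorname{dist}((I-A)v,\Gamma_0W)\le2a\mu\|x^*\|\|v\|\le(1-\gamma)\|v\|.$$
So (8) holds by Lemma 2. Put $\Theta=16b/p$, $\ell=\log_2(1/\gamma)$ and $k_0=\lceil4+\ell\rceil$. Condition (B) says that $\Theta\,(100(d+1)+3.125\ell)\le1$. In particular, $4\kappa/p\le\Theta\le1/100$.

Assume $(P_n)$. Using $\|\Delta_k\|\le2\Theta$ for $k<k_0$ and Lemma 5 for the other indices, we get
$$\sum_{k<n}\|\Delta_k\|\le(43d+13+2\ell)\Theta\le0.64.$$
As $\exp(0.64)<1.9$, (13) gives $\|\theta_n\|\le1.9\sum_{k<n}\|\rho_k\|$. Since $\sum_{k\le n}\|\rho_k\|\le\Theta/2$, the left side of (14) is at most $0.96\Theta$. Thus $(P_n)$ holds for all $n$.

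*Case (C).* Take $\Theta=1/100$, and note that $\kappa/p\le1/1600$. Assume $(P_n)$, so that $\sum_{k\le n}\|\rho_k\|\le\Theta/8$. Let $\mathcal I$ be the interval of indices to which Lemma 6 applies, which may be empty. Summing geometric series gives
$$\sum_{k\in\mathcal I}\big(5\sqrt{2\delta/\sigma_k}+8\kappa\sigma_k^p\big)\le\frac{5\cdot2^{-8}}{1-2^{-1/2}}+0.01<0.077.$$
The other indices $k<n$ are $0$ and $1$, at most $21$ indices with $2^{-17}<2^k\delta<16$, and those with $2^k\delta\ge16$. Since $\|Av\|\ge\delta\|v\|$, Lemma 5 applies to the last group with $V=\{0\}$ and $\gamma=\delta$. Hence
$$\sum_{k<n,\ k\notin\mathcal I}\|\Delta_k\|\le(46+3)\Theta.$$
On any subinterval of $\mathcal I$, the sum of $\langle e,\Delta_k\rangle$ telescopes and is at most $2\Theta$. Apply Lemma 6 on $\mathcal I$ and (13) elsewhere. Every product of consecutive amplification factors is at most $\exp(0.51)$, so
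$$\|\theta_n\|\le\exp(0.51)\cdot2.1\,(0.125+0.077)\Theta\le0.71\Theta.$$
This gives (14), and again $(P_n)$ holds for all $n$.

In both (B) and (C) we conclude that $\|\xi_k\|<1$ and $\|\xi_k-x^*\|\le1.01\sigma_k$. Taking $k=2n$ and rescaling gives the bound $2.02\,\eta\,4^{-n}$.

*Order of convergence.* Let $a<1/2$, so that $\|A^{-1}\|\le1/\varepsilon$. Put $\tau_n=\|x_n-x^*\|/\varepsilon$ and suppose that $\tau_n\le1/4$. In the notation of Lemma 1, Banach's lemma and Taylor's formula give successively
$$\|\Gamma_n\|\le\frac4{3\varepsilon},\quad\|y_n-x^*\|\le\tfrac23\varepsilon\tau_n^2,\quad\|v\|\le\tfrac76\varepsilon\tau_n,\quad\|w\|\le\tfrac12\|v\|,\quad\|F'(y_n)^{-1}\|\le\frac{24}{23\varepsilon}.$$
By (7), $\|r\|\le\kappa\|v\|^{2+p}$. From the identity
$$F'(y_n)(x_{n+1}-x^*)=r+F'(y_n)(y_n-x^*)-F(y_n)$$
we obtain
$$\tau_{n+1}\le\tfrac{24}{23}\big(1.6\kappa\tau_n^{2+p}+\tfrac29\tau_n^4\big)\le(2\kappa+\tfrac14)\tau_n^{2+p}.$$
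This proves the order in all three cases. Under (B) or (C), we have $2\kappa+\frac14<1$ and $\tau_{n_0}\le1/4$, which gives (17). ∎

**Remark.** Part (A) is a routine sharpening of the recurrences in [6, 10], included so that the theorem contains the result of [10]. The criterion of that paper is $f(a)^2\tilde g(a,b)\le1$, where
$$\tilde g(a,b)=\frac b{(1+p)(2+p)(1-a)}+2a\,c(a)+\frac{a\,c(a)^2}2>g(a,b).$$
By monotonicity, our radius and error bounds $R_n$ are no larger than those produced by $\tilde g$. The main new assertion is (B). Its order cannot be improved, as we now show.

**Theorem 2.** *Let $N\ge1$ be an integer, $p\in(0,1]$ and $0\le1-2a\le2^{-100N}$. There are a normed space $X$ of dimension $93N+4$ and an operator $F:X\to X$ satisfying (3) with $x_0=0$, $\beta=M=1$, $\eta=a$ and $b\le4/N$, for which the iteration (2) breaks down at a singular operator.*

The construction is a triangular system that Newton's method solves one block at a time. It was suggested by the description of Newton iterates through Strahler numbers, due to Esparza, Kiefer and Luttenberger; see [2].

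*Proof.* **The operator.** Let $Z=\mathbb R^3$, with elements $\zeta=(P,S,T)$ and norm
$$\|\zeta\|=\max\{|S|+|P-S|,\ |T|+|P-T|\}.$$
For $0\le\lambda\le1$ define the symmetric bilinear maps
$$\zeta\circ\zeta'=\big(PP',\ PP'-(P-S)(P'-S'),\ PP'-(P-T)(P'-T')\big),$$
$$C_\lambda(\zeta,\zeta')=(PP',0,\lambda SS').$$
Both have norm at most one, as is seen by expanding $PP'$ with $P=S+(P-S)$ or $P=T+(P-T)$. Also $|P|\le\|\zeta\|$.

Let $m=31N+2$, and let $X$ consist of the vectors $(t,\zeta_2,\dots,\zeta_m)\in\mathbb R\times Z^{m-1}$ with norm $|t|+\sum\|\zeta_k\|$. Define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''(t)=N^{-1}\max\{0,1-8|t|\}$. For numbers $\lambda_k\in[0,1]$ to be chosen, put
$$F_1=t-a,\qquad F_2=(1-t)\zeta_2-(t^2/2,\ \psi(t),\ 0),$$
$$F_k=\Big(1-t-\sum_{j=2}^{k-2}P_j\Big)\zeta_k-\zeta_{k-1}\circ\zeta_k-\tfrac12C_{\lambda_k}(\zeta_{k-1},\zeta_{k-1})\qquad(3\le k\le m).$$
Then $F'(0)=I$ and $\|F(0)\|=a$. On each pair of blocks, $F''$ consists of at most one bilinear term, of norm at most one. Hence $\|F''\|\le1$. Only $\psi''$ varies, and $\|(0,1,0)\|=2$. So we may take $K=2\cdot8^p/N$, which gives $b\le4/N$.

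**The solution.** Define $\pi_1=a$, $s_1=1-a$ and
$$\pi_k=\frac{\pi_{k-1}^2}{2s_{k-1}},\qquad s_k=s_{k-1}-\pi_k,\qquad q_k=\frac{s_k}{\pi_k}\qquad(k\ge2).$$
By induction, $s_k^2-\pi_k^2=1-2a$ and $s_k\ge2^{-k}$. Thus, for $k\le m$,
$$1\le q_k\le\bar q:=1+4^m(1-2a),\qquad\bar q^{\,m}\le1.1.\tag{18}$$
Suppose that $t=a$, $P_j=\pi_j$ for $j<k$, and $\zeta_{k-1}=\pi_{k-1}(1,\alpha,\omega)$. Then $\partial F_k/\partial\zeta_k=\pi_{k-1}D_k(\alpha,\omega)$, where
$$D_k(\alpha,\omega)(P,S,T)=\big(q_{k-1}P,\ (q_{k-1}+\alpha)S-\alpha P,\ (q_{k-1}+\omega)T-\omega P\big).$$
Solving block by block, we find a zero of $F$ with $t=a$ and $\zeta_k^*=\pi_k(1,\phi_k,\chi_k)$. Here $\chi_2=0$,
$$0<\phi_2=\frac{2\psi(a)}{a^2}=\frac1N\Big(\frac1{8a}-\frac1{192a^2}\Big)\le\frac1{4N},$$
and
$$\phi_k=\frac{\phi_{k-1}}{q_{k-1}+\phi_{k-1}},\qquad\chi_k=\frac{\chi_{k-1}+q_{k-1}\lambda_k\phi_{k-1}^2}{q_{k-1}+\chi_{k-1}}\ge0.$$

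**The iterates.** Write again $\xi_{2n}=x_n$ and $\xi_{2n+1}=y_n$. By (6),
$$\xi_2=\big(a,\ \pi_2(1,\alpha_2,\omega_2),\ 0,\dots,0\big),\qquad\alpha_2=1/N,\quad\omega_2=0.$$
All later increments have zero first component, and $F$ is quadratic apart from $\psi(t)$. So for $n\ge1$, with $v=y_n-x_n$, we have $F'(x_n)+F''(x_n)v=F'(y_n)$ and $\frac12F''(x_n)(v,v)=F(y_n)$. By Lemma 1, for $k\ge2$ the point $\xi_{k+1}$ is the Newton iterate of $\xi_k$, and it is defined exactly when $F'(\xi_k)$ is invertible.

We claim that, as long as the iteration is defined and $k\le m$,
$$\xi_k=\big(a,\ \zeta_2^*,\dots,\zeta_{k-1}^*,\ \pi_k(1,\alpha_k,\omega_k),\ 0,\dots,0\big),$$
where
$$\alpha_k=\frac{\alpha_{k-1}}{q_{k-1}+\alpha_{k-1}},\qquad(q_{k-1}+\omega_{k-1})\omega_k=\omega_{k-1}-q_{k-1}\lambda_k\alpha_{k-1}(\alpha_{k-1}-2\phi_{k-1}).\tag{19}$$
Assume this form for $\xi_{k-1}$, and let $\zeta$ be its block $k-1$. The derivative $F'(\xi_{k-1})$ is block triangular. Its diagonal blocks before the $k$th equal those at the solution and are invertible. Those after the $k$th equal $s_{k-1}I$. Hence
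$$F'(\xi_{k-1})\text{ is singular}\iff\omega_{k-1}=-q_{k-1}.\tag{20}$$
In the nonsingular case, the Newton step leaves the blocks before $k-1$ unchanged. It makes block $k-1$ exact, because $F_{k-1}$ is affine in that block. The blocks after $k$ remain zero. The new block $k$ solves
$$\pi_{k-1}D_k(\alpha_{k-1},\omega_{k-1})\zeta_k=C_{\lambda_k}(\zeta,\zeta_{k-1}^*)-\tfrac12C_{\lambda_k}(\zeta,\zeta).$$
Since $\pi_k=\pi_{k-1}/(2q_{k-1})$, this gives (19) and proves the claim.

**The choice of $\lambda_k$.** We prescribe $\omega_k$ and solve (19) for $\lambda_k$. Put $c_{m-1}=1/q_{m-1}$ and, going backwards, $c_{k-1}=(c_k+1)/q_{k-1}$. Set $\omega_k=-1/c_k$ for $N+2\le k\le m-1$, and $\lambda_k=0$ for $k>N+2$. Then (19) holds for $N+2<k\le m-1$.

The number $c_{N+2}$ is a sum of $30N$ terms, each at least $1/1.1$ by (18). So $h:=1/(Nc_{N+2})\le1/(27N^2)$. Set $\omega_{2+j}=-jh$ for $0\le j\le N$, which agrees with the values already given at both ends. For $k=2+j$ with $1\le j\le N$, equation (19) becomes
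$$q_{k-1}\lambda_k\alpha_{k-1}(\alpha_{k-1}-2\phi_{k-1})=h\big(1+(q_{k-1}-1)j-j(j-1)h\big).\tag{21}$$
The right side lies in $[0,1.1h]$.

For $2\le i\le N+1$, put $Q_i=q_2\cdots q_{i-1}\in[1,1.1]$ and $n_i=\sum_{l=3}^iQ_l^{-1}\le N$. The recurrences for $\alpha_i$ and $\phi_i$ give
$$1/\alpha_i=Q_i(N+n_i),\qquad1/\phi_i\ge Q_i(4N+n_i).$$
Thus $\alpha_i\ge1/(2.2N)$ and $\phi_i\le\frac25\alpha_i$, so
$$\alpha_i(\alpha_i-2\phi_i)\ge\frac1{24.2N^2}\ge1.1h.$$
Therefore (21) determines $\lambda_k\in[0,1]$.

With this choice, $\omega_k>-q_k$ for $k<m-1$, while $\omega_{m-1}=-q_{m-1}$. By (20), the iteration reaches $\xi_{m-1}$ and cannot be continued. ∎

**Corollary.** *Let $0<a\le1/2$, $1\le d<\infty$ and $D=\min\{d,\log_2\frac1{1-2a}\}$, where $D=d$ if $a=1/2$. Let $b^*$ be the supremum of the values $b$ for which (3), (4) and $\overline B(x_0,2\eta)\subset\Omega$ guarantee that (2) is well defined and converges to a solution, in all real normed spaces of dimension at most $d$. Then*
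$$b^*\ge\frac p{1600(D+1)},\qquad\text{and}\qquad b^*\le\frac{800}D\quad\text{if }D\ge100.$$

*Proof.* For the lower bound, use (B) with the pair $(\dim X,0)$ if $D=d$, and with $(0,1)$ otherwise. For the upper bound, use Theorem 2 with $N=\lfloor D/100\rfloor\ge D/200$. The same operator serves for every larger $b$. ∎

## 5. Numerical examples

**Example 1.** On $C[0,1]$ with the maximum norm, consider
$$F(x)(s)=x(s)-\frac12-\int_0^12|s-t|\,\Phi(x(t))\,dt,$$
where $\Phi(0)=\Phi'(0)=0$ and $\Phi''(u)=\max\{0,1-K|u|^p\}$. For $x_0=0$, the best constants are $\beta=M=1$ and $\eta=1/2$. Thus $a=1/2$ and $b=2^{-1-p}K$. By Theorem 2, no criterion in terms of $a,b,p$ alone that is valid in all Banach spaces applies for any $K>0$.

For $\|u\|,\|v\|\le1$, the function $F''(x)(u,v)$ has Lipschitz constant at most $2$. It is therefore within $1/2$ of its piecewise linear interpolant at $0,\frac12,1$. So $(3,1/2)$ is an approximation pair, and (B) reads $6450\,b\le p$. For instance, $p=1/2$ and $K=1/5000$ give $6450\,b<0.46$. The method then converges, with $\|x_n-x^*\|\le1.01\cdot4^{-n}$.

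The same bounds and the same approximation pair hold for the midpoint rule discretization with any number of nodes greater than two, in the maximum norm. The guarantee is thus independent of the mesh.

**Example 2.** For $F(x)=x-\frac12x^2-\frac12$ on $\mathbb R$ and $x_0=0$, we have $a=\eta=1/2$, and $K$ may be taken arbitrarily small. The iterates are $x_n=1-4^{-n}$, so the error is exactly $2\eta\,4^{-n}$. At $a=1/2$, the bound $2.02\,\eta\,4^{-n}$ of Theorem 1 is therefore within one per cent of optimal. The example also shows that $a<1/2$ is needed for the order $2+p$.

## 6. Conclusions

Under the assumptions of [10] and with $\overline B(x_0,2\eta)\subset\Omega$, the Super-Halley method converges on the whole range $a\le1/2$ in every $d$-dimensional real normed space, provided $b\le p/(1600(d+1))$. For fixed $p$ and $D=\min\{d,\log_2\frac1{1-2a}\}\ge100$, the largest admissible $b$ has the exact order $1/D$. In infinite dimensions an approximating subspace for the values of $F''$ takes the place of the whole space, and in Hilbert spaces no dimension enters.

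The numerical constants have not been optimized, so (B) and (C) add to (A) only when $a$ is close to $1/2$. We have not determined the best constants or the best dependence on $p$.
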